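# How much of the causal null can be tested without smoothness in the exposure?

Claude

*Autonomous unpublished manuscript*

## Abstract

Westling (2022) proposed a test that a causal dose-response curve is flat. The test allows any exposure distribution, but its validity rests on estimating how two nuisance functions vary with the exposure. We determine how far this requirement can be removed. Suppose that the outcome is bounded, overlap holds, and regressions on the confounders alone can be estimated faster than $n^{-1/4}$. Consider a family of null distributions that is closed under measure-preserving recodings of the exposure. We show that it admits a consistent test of asymptotic level $\alpha$ if and only if, for each member, the conditional effect is a *divergence-free* vector field on the space of propensity functions. In general, this condition lies strictly between no effect in any stratum and no effect on average. For every other null distribution, the type I error of every consistent test has limit superior one at some fixed recoding. If the nuisance functions are analytic in the exposure quantile, that recoding can be continuous and arbitrarily close to the identity. On the divergence-free nulls we construct a test with uniform asymptotic level $\alpha$. Under a nondegeneracy condition, it has the same local power there as Westling's supremum test.

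## 1 Introduction

### 1.1 Motivation and literature review

An observational study often begins by asking whether an exposure affects an outcome at all. The *strong null* says that the mean outcome is unaffected in every stratum of the confounders. The weaker *causal null* says that the population dose-response curve is flat, so effects in different strata may cancel.

Westling (2022) tested the causal null through a primitive of the curve. His test covers discrete, continuous and mixed exposures, and it detects alternatives at distance $n^{-1/2}$. Its level is guaranteed when the estimation errors of the outcome regression and the generalized propensity score have a product of smaller order than $n^{-1/2}$. The later tests of Doss et al. (2024) and Hudson et al. (2023) also require estimating these functions of the exposure and the confounders. The hypothesis itself says nothing about how either function varies with the exposure. We ask how much of it can be tested when that variation is unrestricted.

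The closest impossibility results concern conditional independence. Shah and Peters (2020) showed that a test with finite-sample level cannot have power above its level; see also Neykov et al. (2021). Building on Dembo and Peres (1994), Boeken et al. (2026) ruled out pointwise consistency for tests with open decision regions. These results concern an entire null hypothesis, and their difficulty comes from a continuous conditioning variable. Ours comes from the exposure and is present with one binary confounder. We also identify exactly which null distributions cause it.

Our question turns out to be related to coarsening and measurement error. Nondifferential misclassification preserves independence (Bross, 1954), whereas coarsening an exposure generally changes an adjusted estimand (Stitelman et al., 2010). To our knowledge, the distributions whose dose-response curves stay flat under all such operations have not been characterized.

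### 1.2 Contribution and organization of the article

Assuming overlap throughout, we do three things.

1. We show that a flat curve survives every coarsening and nondifferential mismeasurement exactly when a certain vector field is divergence-free (Theorem 1).
2. We show that every other null distribution has a recoding at which a given consistent test fails, even if the test knows the distribution up to recoding (Theorem 2).
3. For bounded outcomes and sufficiently estimable regressions on the confounders, we construct a consistent test that is uniformly valid on the divergence-free nulls (Theorem 3). At such nulls it matches the local power of Westling's supremum test, under his nondegeneracy condition (Theorem 4).

Corollary 1 states the resulting exact boundary. Corollary 2 extends the validity of Westling's test up to that boundary.

Several ingredients are borrowed. The lower bound uses the classical mixture argument, together with a continuous version of the approximation of Markov operators by measure-preserving maps (Brown, 1966). The test estimates means under tilted interventions (Kennedy, 2019; Díaz and Hejazi, 2020). Schindl et al. (2024, Remark 3) observed that such means can be estimated by regressions on the confounders alone. One component of the test is a power enhancement in the sense of Fan et al. (2015).

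Section 2 defines the divergence-free null and our procedure. Section 3 gives the lower and upper bounds, Section 4 gives examples, and Section 5 discusses limitations. Proofs are in the Supplementary Material below.

## 2 Proposed methodology

### 2.1 Notation and null hypothesis of interest

We observe $n$ independent copies of $O=(Y,A,W)\sim P$. The outcome $Y$ and exposure $A$ are real, and the confounder $W$ lies in $\mathcal W\subseteq\mathbb R^d$. Let $F$ and $Q$ be the laws of $A$ and $W$, and put
$$\mu(a,w)=E[Y\mid A=a,W=w],\qquad \theta(a)=\int\mu(a,w)\,dQ(w).$$
Under the usual identification conditions, $\theta$ is the causal dose-response curve. Fix constants $0<K_1\le 1\le K_2<\infty$. We assume the following.

**(B1)** $E|Y|<\infty$, and the law of $(A,W)$ has a density $g$ with respect to $F\times Q$ satisfying $K_1\le g\le K_2$.

The bound on $g$ is Westling's overlap condition. Among laws satisfying (B1), the null $\mathcal M_0$ consists of those for which $\theta$ equals a constant $\gamma$ almost everywhere under $F$. The alternative $\mathcal M_A$ consists of those for which $\theta$ has a bounded, continuous, nonconstant version on the support of $F$. The strong null holds if $\mu(a,w)$ does not depend on $a$.

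A test $\psi_n$ is a measurable function of the sample with values in $[0,1]$. It is *consistent* against $P$ if $E_P\psi_n\to1$. We write $\mathbb P_n$ for the empirical measure and $\mathbb G_n=n^{1/2}(\mathbb P_n-P)$.

We use two operations on the exposure. A *garbling* of $P$ is the law of $(Y,A^*,W)$, where $A^*$ is real and independent of $(Y,W)$ given $A$. Discretization and nondifferential measurement error are examples.

For the second operation, let $T:[0,1]\to[0,1]$ be a Borel map that preserves Lebesgue measure. It need not be injective. The *recoding* $P_T$ has a uniform exposure $X$. Given $X=x$, the pair $(Y,W)$ has its conditional law under $P$ given $A=F^{-1}(T(x))$. The nuisance functions of $P_T$ are therefore
$$\mu\big(F^{-1}(T(x)),w\big)\quad\text{and}\quad g\big(F^{-1}(T(x)),w\big).$$
Each of $P$ and $P_T$ is a garbling of the other.

Recoding preserves (B1), the causal null and the law of $(Y,W)$. It also preserves any assumption imposed on $\mu(a,\cdot)$ and $g(a,\cdot)$ at every $a$, such as smoothness or sparsity in $w$. It changes only how these functions are arranged along the exposure axis. We therefore express the absence of assumptions in the exposure direction by requiring a family $\mathcal N$ of laws to be *closed under recoding*: if $P\in\mathcal N$, then every $P_T\in\mathcal N$. The null $\mathcal M_0$ is itself such a family.

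### 2.2 The divergence-free null

For a bounded Borel function $\phi$ of the exposure, possibly vector-valued, define
$$e_\phi(w)=E[\phi(A)\mid W=w],\qquad m_\phi(w)=E[Y\phi(A)\mid W=w],$$
$$c_\phi(w)=\operatorname{Cov}(\phi(A),Y\mid W=w).$$
We call $P$ *divergence-free*, and write $P\in\mathcal D$, if
$$E\big[c_\phi(W)^\top\nabla\Phi(e_\phi(W))\big]=0\tag{1}$$
for every $r\ge1$, every bounded $\phi:\mathbb R\to\mathbb R^r$ and every $\Phi\in C^1(\mathbb R^r)$.

To explain the name, suppose that $A$ has finitely many levels and that $\phi$ lists their indicators. Each stratum $w$ sits at its propensity vector $e_\phi(w)$ in the simplex. It carries the vector $c_\phi(w)$, whose entries are $P(A=a\mid w)\{\mu(a,w)-E[Y\mid w]\}$. Averaging over strata gives a vector-valued measure on the simplex. Equation (1) says that this measure has zero divergence in the sense of distributions.

A *weight* is a bounded Borel function $k\ge0$ with $\int k\,dF>0$. For a weight, put
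$$\Theta(k)=E\left[\frac{m_k(W)}{e_k(W)}\right]=EY+E\left[\frac{c_k(W)}{e_k(W)}\right].\tag{2}$$
Rescaling $k$ does not change $\Theta(k)$. The value $\Theta(1_B)$ is the usual adjusted mean for the exposure category $B$.

**Theorem 1 (Characterization of the divergence-free null).** *Under (B1), the following are equivalent:*

*(i) $P\in\mathcal D$;*

*(ii) $E[c_\phi(W)\mid e_\phi(W)]=0$ for every bounded real-valued $\phi$;*

*(iii) $\Theta(k)=EY$ for every weight $k$;*

*(iv) every garbling of $P$ belongs to $\mathcal M_0$.*

*If $F$ is continuous, these are also equivalent to:*

*(v) $\Theta(1_B)=\Theta(1_{B^c})$ for every finite union of intervals $B$ with $0<F(B)<1$.*

*Moreover, $\mathcal D$ is closed under garbling.*

Let $\Pi$ be the conditional law of $A$ given $W$, viewed as a random element. This is the propensity function of Imai and van Dyk (2004). We say that the *stratified null* holds if $E[Y\mid A,\Pi]=E[Y\mid\Pi]$.

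**Proposition 1.** *Under (B1),*
$$\text{strong null}\ \Longrightarrow\ \text{stratified null}\ \Longrightarrow\ P\in\mathcal D\ \Longrightarrow\ P\in\mathcal M_0 .$$
*The middle implication is an equivalence if $\Pi$ is a function of $e_{\phi_0}(W)$ for one bounded real-valued $\phi_0$. This holds whenever $A$ is binary or $W$ is discrete.*

For a discrete confounder, $\mathcal D$ thus allows effects to cancel only between strata with identical propensity functions. Section 4.2 shows that continuous confounders allow more.

### 2.3 Testing the divergence-free null

Fix $\alpha\in(0,1)$, an integer $L\ge2$, a regression method and an enumeration of the rationals. Let $h_1,h_2,\dots$ enumerate the step functions on $\mathbb R$ with finitely many rational breakpoints and rational values in $[1/2,1]$. For a probability vector $p\in\mathbb R^L$, let $C(p)$ be the matrix with entries
$$C(p)_{lj}=p_j\Big(1\{j\le l\}-\sum_{i\le l}p_i\Big).$$
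This matrix forms the discrete analogue of Westling's centered primitive, and it annihilates constant vectors.

**Step 1.** Sort the first $L-1$ rationals as $t_1<\dots<t_{L-1}$, and set $t_0=-\infty$ and $t_L=\infty$. Define bins $I_j=(t_{j-1},t_j]\cap\mathbb R$ and softened indicators $k_j=(1-L^{-1})1_{I_j}+L^{-2}$. The $k_j$ sum to one.

**Step 2.** Split the sample into two folds of nearly equal size. For each fold and each $k\in\{k_1,\dots,k_L,h_1,\dots,h_L\}$, regress $k(A)$ and $Yk(A)$ on $W$, using $\lfloor n/2\rfloor$ observations from the other fold. Call the fits $\hat e_k$ and $\hat m_k$. Clip $\hat e_k$ to $[L^{-2},1]$, and let $\hat\mu_k$ be $\hat m_k/\hat e_k$ clipped to $[-1,1]$.

**Step 3.** For each observation, use the fits from the other fold to compute
$$\hat\xi_k(O)=\frac{k(A)}{\hat e_k(W)}\{Y-\hat\mu_k(W)\}+\hat\mu_k(W).$$

**Step 4.** Put $\hat p_j=\mathbb P_nk_j$, $\hat\xi=(\hat\xi_{k_j})_{j\le L}$ and $\hat V=C(\hat p)\hat\xi$. Compute
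$$S_n=n^{1/2}|\mathbb P_n\hat V|_\infty,\qquad R_n=\max_{j\le L}|\mathbb P_n\hat\xi_{h_j}-\mathbb P_nY|.$$
Let $q_n$ be the $1-\alpha$ quantile of $|N(0,\Sigma_n)|_\infty$, where $\Sigma_n=\mathbb P_n\hat V\hat V^\top$.

**Step 5.** Set $\psi_n^\circ=1$ if $S_n>q_n+L^{-1}$ or $R_n>L^{-1}$, and $\psi_n^\circ=0$ otherwise.

No step estimates a conditional density or regresses on the exposure.

## 3 Asymptotic properties and their limits

### 3.1 A lower bound for arbitrary tests

Let $\mathcal G(P)$ be the set of garblings of $P$ that belong to $\mathcal M_A$ and have a uniform exposure on $[0,1]$. By Theorem 1, this set is empty when $P\in\mathcal D$. In the next result, the tests may depend on $P$.

**Theorem 2 (Failure outside the divergence-free null).** *Let $P\in\mathcal M_0\setminus\mathcal D$.*

*(a) There is $P^*\in\mathcal G(P)$ such that, for every $n$ and every test $\psi_n$,*
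$$E_{P^*}\psi_n\le\sup_T E_{P_T}\psi_n,$$
*where the supremum is over measure-preserving maps that are continuous on $[0,1]$.*

*(b) For every sequence of tests there is a measure-preserving $T$, continuous on $[0,1)$, such that*
$$\limsup_{n}E_{P_T}\psi_n\ \ge\ \inf_{P^*\in\mathcal G(P)}\ \limsup_n E_{P^*}\psi_n .$$
*In particular, if the tests are consistent against each member of $\mathcal G(P)$, their type I error at the fixed null $P_T$ has limit superior one.*

*(c) Suppose also that $u\mapsto\mu(F^{-1}(u),\cdot)$ and $u\mapsto g(F^{-1}(u),\cdot)$ are real-analytic maps from $[0,1]$ into $L_\infty(Q)$. Then, for any $\varepsilon>0$, the map in (b) can be chosen continuous on $[0,1]$ with $\sup_x|T(x)-x|\le\varepsilon$.*

Part (a) is a finite-sample statement of the Shah–Peters type. Part (b) rules out even pointwise asymptotic validity, which is the form of Westling's guarantee. In part (c), the failure occurs at nuisance functions that are continuous in the exposure. On the quantile scale, they are uniformly as close as we wish to those of $P$.

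### 3.2 Type I error rate and consistency

For the converse, we make assumptions only in the confounder direction. Let $\mathcal C$ be a class of functions on $\mathcal W$. Let $\mathcal P$ be the set of laws satisfying (B1) for which $|Y|\le1$ and $e_k,m_k\in\mathcal C$ for every Borel $k:\mathbb R\to[0,1]$.

**(B2)** There is a sequence $\delta_n=o(n^{-1/4})$ with the following property. Whenever $|Z|\le1$ and $f=E[Z\mid W=\cdot\,]\in\mathcal C$, the regression method applied to $\lfloor n/2\rfloor$ copies of $(Z,W)$ satisfies $E\int(\hat f-f)^2dQ\le\delta_n^2$.

**(B3)** $L=L_n\to\infty$, and $L_n\le\log(1/\varepsilon_n)$ for large $n$, where $\varepsilon_n=n^{1/2}\delta_n^2+n^{-1/4}$.

If $\mathcal W$ is finite, (B2) holds with $\mathcal C$ containing all functions into $[-1,1]$. It also holds for a Hölder ball of order greater than $d/2$ on $[0,1]^d$, using truncated piecewise polynomial least squares (Györfi et al., 2002, Theorem 11.3). In that case $e_k,m_k\in\mathcal C$ as soon as $g(a,\cdot)$ and $\mu(a,\cdot)g(a,\cdot)$ lie in the ball for every $a$. Their dependence on $a$ need only be measurable. Condition (B3) is a choice of tuning parameter.

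**Theorem 3 (Uniform validity and consistency).** *If (B2)–(B3) hold, then*
$$\limsup_n\sup_{P\in\mathcal P\cap\mathcal D}E_P\psi_n^\circ\le\alpha .$$
*Moreover, $E_P\psi_n^\circ\to1$ for every $P\in\mathcal P\setminus\mathcal D$, and hence for every $P\in\mathcal P\cap\mathcal M_A$.*

Theorems 2 and 3 together give our main conclusion.

**Corollary 1 (The exact boundary).** *Assume (B2), and let $\mathcal N\subseteq\mathcal P\cap\mathcal M_0$ be closed under recoding. The following are equivalent:*

*(i) $\mathcal N\subseteq\mathcal D$;*

*(ii) some test has asymptotic level at most $\alpha$ uniformly over $\mathcal N$ and is consistent against each member of $\mathcal P\cap\mathcal M_A$;*

*(iii) some test has asymptotic level at most $\alpha$ at each member of $\mathcal N$ and is consistent against each member of $\mathcal P\cap\mathcal M_A$.*

*In particular, $\mathcal P\cap\mathcal D$ is the largest such family.*

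### 3.3 Asymptotic behavior under local alternatives

At a null $P_0$, the efficient influence function of Westling's primitive at $t$ is
$$D_t(y,a,w)=\{1(a\le t)-F(t)\}\frac{y-\mu(a,w)}{g(a,w)}+\int\{1(u\le t)-F(t)\}\mu(u,w)\,dF(u).$$
Let $Z_0$ be the tight mean-zero Gaussian process with covariance $P_0(D_sD_t)$. Let $q_0$ be the $1-\alpha$ quantile of $\sup_t|Z_0(t)|$. We use the same nondegeneracy condition as Westling.

**(B4)** The distribution function of $\sup_t|Z_0(t)|$ is continuous and strictly increasing near $q_0$.

Define the oracle test $\psi_n^*=1\{\sup_t|n^{1/2}\mathbb P_nD_t|>q_0\}$. Westling's rate conditions serve to make his supremum test agree with $\psi_n^*$ with probability tending to one.

**Theorem 4 (No loss of local power).** *Assume (B2)–(B3), and let $P_0\in\mathcal P\cap\mathcal D$ satisfy (B4). Then $P_0(\psi_n^\circ\ne\psi_n^*)\to0$. Consequently, suppose that $n^{1/2}\{(dP^{(n)})^{1/2}-dP_0^{1/2}\}$ converges in $L_2$ to $\tfrac12\dot\ell\,dP_0^{1/2}$ for a score $\dot\ell$. Then*
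$$E_{P^{(n)}}\psi_n^\circ\longrightarrow\Pr\Big(\sup_t|Z_0(t)+P_0(\dot\ell D_t)|>q_0\Big).$$

This is the limiting power in Westling's Theorem 6 with $p=\infty$.

On its own, $\psi_n^\circ$ is a test of $\mathcal D$, and it eventually rejects the other members of $\mathcal P\cap\mathcal M_0$. It can, however, be combined with Westling's test at no asymptotic cost.

**Corollary 2 (Extending Westling's test).** *Assume (B2)–(B3). Let $\psi_n^W$ be Westling's supremum test, computed with arbitrary nuisance estimators. The product $\psi_n^W\psi_n^\circ$ has asymptotic level at most $\alpha$ uniformly over $\mathcal P\cap\mathcal D$. It equals $\psi_n^W$ with probability tending to one under:*

*(i) every $P_0\in\mathcal P\setminus\mathcal D$;*

*(ii) every $P_0\in\mathcal P\cap\mathcal D$ satisfying (B4) and $P_0(\psi_n^W\ne\psi_n^*)\to0$;*

*(iii) every sequence contiguous to one of these.*

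Within $\mathcal P$, the product therefore keeps the original guarantees. It also gains validity on all divergence-free nulls, even if both of the original nuisance estimators are inconsistent. By Corollary 1, no consistent test gains validity on a larger family that is closed under recoding.

## 4 Examples

In this section, $K_1$ and $K_2$ are chosen so that the examples satisfy (B1).

### 4.1 Nulls that are not divergence-free

Let $W$ be uniform on $\{-1,1\}$, let $A$ be marginally uniform on $[0,1]$, and let $Y$ be binary, with
$$g(a,w)=1+w(a-\tfrac12),\qquad \mu(a,w)=\tfrac12+\tfrac12w(a-\tfrac12).$$
Then $\theta\equiv1/2$. The two strata have different propensity functions and the strong null fails, so $P\notin\mathcal D$ by Proposition 1. Theorem 2(c) applies. Every test consistent against $\mathcal G(P)$ fails at a null obtained by an arbitrarily small continuous perturbation of these linear functions.

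The weak null in Westling's first simulation study also lies outside $\mathcal D$. There $W$ is Gaussian with identity covariance. The law of $A$ given $W$ depends only on $S=-W_1+W_2-W_3$, and its mean is strictly monotone in $S$. The regression $\mu$ is linear in $a$, with slope $b(W)=2+2W_1+2W_2-2W_3$. Taking $\phi(a)=a$ on $[0,1]$ gives
$$E[c_\phi\mid e_\phi]=\operatorname{Var}(A\mid S)\,E[b(W)\mid S].$$
This is not identically zero, because $\operatorname{Cov}(b(W),S)=2$.

### 4.2 Antisymmetric interactions

Let $W$ be uniform on the unit ball of $\mathbb R^d$, with $d\ge2$. Put $\tau(a)=(a,\dots,a^d)^\top$, and let $A$ given $W=w$ have density proportional to $\exp\{w^\top\tau(a)\}$ on $[0,1]$. Let $Y$ be binary with
$$\mu(a,w)=\tfrac12+\tau(a)^\top Bw,$$
where the matrix $B$ is small enough that $0\le\mu\le1$. The nulls then take the following forms.

| Hypothesis | Condition on $B$ |
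|---|---|
| Strong or stratified null | $B=0$ |
| Divergence-free null | $B^\top=-B$ |
| Causal null | none |

The first row holds because $\Pi$ determines $W$, and the last holds because $EW=0$.

For the middle row, differentiating the exponential family gives $c_\phi(w)=\nabla e_\phi(w)^\top Bw$ for each real-valued $\phi$. By the chain rule, the left side of (1) equals $E[(BW)^\top\nabla f(W)]$, where $f=\Phi\circ e_\phi$.

If $B$ is antisymmetric, this is the derivative at $s=0$ of $Ef(e^{sB}W)$. It vanishes because $e^{sB}$ is a rotation. Conversely, take $\phi=\tau$. The mean map $e_\tau$ is a diffeomorphism onto its image, so for any vector $u$ we can arrange that $f(w)=(u^\top w)^2$ on the ball. Equation (1) then reads $2u^\top Bu/(d+2)=0$, so $B$ is antisymmetric.

Here the functions $e_k$ and $m_k$ have uniformly bounded derivatives of each order, so Theorem 3 applies with a suitable Hölder ball. The analyticity condition of Theorem 2(c) also holds. Thus a consistent test can be valid under all recodings of an antisymmetric interaction. It cannot be valid under all recodings once $B$ has a nonzero symmetric part.

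## 5 Discussion

The causal null permits effects to cancel across strata. Under our conditions, the cancellations that a test can accommodate without assumptions in the exposure direction are exactly the divergence-free ones. These are also the cancellations that survive every coarsening and mismeasurement. When a discrete confounder has distinct propensity functions in distinct strata, only the strong null remains.

Our lower bound does not conflict with existing guarantees under rate or Hölder conditions. The recoding in Theorem 2(b)–(c) depends on the test and has no prescribed modulus of continuity. The type I error is shown to approach one only along a subsequence of sample sizes.

We do not claim that the rate in (B2) is necessary, and we have not treated failures of overlap. The slow growth of $L$ was chosen to establish the boundary, and we have not studied the finite-sample performance of the procedure.

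---

# Supplementary Material

## Proof of Theorems

Let $j(a)$ be the index of the bin from Step 1 that contains $a$. For $f\in L_1(F\times Q)$, define
$$f_L(a,w)=\frac{1}{F(I_{j(a)})}\int_{I_{j(a)}}f(u,w)\,dF(u).$$

**Lemma 1.** *Under (B1), $f_L\to f$ and $(\mu g)_L/g_L\to\mu$ in $L_1(F\times Q)$ as $L\to\infty$.*

**Proof.** Under $F\times Q$, the function $f_L$ is the conditional expectation of $f$ given the bin and $w$. The partitions are nested and generate the Borel sets, so the first claim is martingale convergence. Condition (B1) gives $\mu\in L_1(F\times Q)$. The second claim then follows by dominated convergence from
$$|(\mu g)_L/g_L-\mu|\le K_1^{-1}\{|(\mu g)_L-\mu g|+|\mu|\,|g_L-g|\}.\qquad\square$$

**Proof of Theorem 1.** We begin with garblings. For a bounded function $\phi^*$ of $A^*$, put $\phi(a)=E[\phi^*(A^*)\mid A=a]$. Conditional independence gives
$$e^*_{\phi^*}=e_\phi,\qquad m^*_{\phi^*}=m_\phi,\qquad c^*_{\phi^*}=c_\phi,\tag{3}$$
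where stars refer to the garbled law. Taking $\phi^*=1_B$ shows that $P(A^*\in B\mid W)$ lies between $K_1P(A^*\in B)$ and $K_2P(A^*\in B)$. Hence garbling preserves (B1). By (3), it also preserves $\mathcal D$ and $\mathcal P$.

(i)⇒(iii): The function $e_k$ takes values in $[K_1\int k\,dF,\ K_2\int k\,dF]$. Apply (1) with $\phi=k$ and with $\Phi$ equal to the logarithm on this interval, and use (2).

(iii)⇒(ii): For $|\phi|\le1$ and $|t|<1$,
$$\Theta(1+t\phi)-EY=E\left[\frac{tc_\phi}{1+te_\phi}\right]=\sum_{j\ge0}(-1)^jt^{j+1}E[c_\phi e_\phi^j].\tag{4}$$
If this vanishes identically, then $c_\phi$ is orthogonal to every polynomial in the bounded variable $e_\phi$. This gives (ii).

(ii)⇒(i): Let $\Phi(x)=(u^\top x)^j$ and $\phi'=u^\top\phi$. The left side of (1) is $jE[c_{\phi'}e_{\phi'}^{j-1}]=0$. Such functions $\Phi$ span the polynomials, which are dense in $C^1$ on any cube. Since $e_\phi$ is bounded and $c_\phi$ is integrable, (1) follows.

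(i)⇒(iv): Because $\mathcal D$ is closed under garbling, it suffices to show that $\mathcal D\subseteq\mathcal M_0$. By (iii), for $F$-almost every $a$,
$$\int\frac{(\mu g)_L(a,w)}{g_L(a,w)}\,dQ(w)=\Theta(1_{I_{j(a)}})=EY.$$
By Lemma 1, the left side tends to $\theta$ in $L_1(F)$.

(iv)⇒(iii): Rescale $k$ so that $k\le1$. For $0<\varepsilon<1$, let $A^*$ be Bernoulli with mean $\varepsilon k(A)$. Flatness of its dose-response curve says that
$$\Theta(k)=\Theta(\varepsilon k)=\Theta(1-\varepsilon k).\tag{5}$$
By (4), the right side tends to $EY$ as $\varepsilon\to0$.

Finally, (iii) clearly implies (v). Suppose that $F$ is continuous and (v) holds. Put $h=\varepsilon k$, with $k$ and $\varepsilon$ as above. Divide $\mathbb R$ into $N$ intervals of equal $F$-mass. In each such interval $I$, choose a subinterval of mass $\int_Ih\,dF$, and let $B_N$ be the union of these subintervals.

For $f\in L_1(F)$, we have $\int(1_{B_N}-h)f\,dF\to0$. Indeed, the integral is zero when $f$ is replaced by its averages over the $N$ intervals, and these averages converge to $f$ in $L_1(F)$. Hence $e_{1_{B_N}}\to e_h$ and $m_{1_{B_N}}\to m_h$ almost everywhere. Their ratio is dominated by $E[|Y|\mid W]/(K_1\int h\,dF)$, so $\Theta(1_{B_N})\to\Theta(h)$. In the same way, $\Theta(1_{B_N^c})\to\Theta(1-h)$. This proves (5), and hence (iii). $\square$

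**Proof of Proposition 1.** Each $e_\phi(W)$ is a function of $\Pi$, so $E[c_\phi\mid\Pi]=\operatorname{Cov}(\phi(A),Y\mid\Pi)$. The stratified null is therefore equivalent to $E[c_\phi\mid\Pi]=0$ for all bounded $\phi$. This condition holds under the strong null, where $c_\phi=0$, and it implies (1). Theorem 1 gives the last implication.

Now suppose that $P\in\mathcal D$ and that $\Pi$ is a function of $S=e_{\phi_0}(W)$. Apply (1) to $(\phi_0,\phi)$ with $\Phi(x_1,x_2)=x_1^jx_2$ to obtain
$$jE[S^{j-1}e_\phi c_{\phi_0}]+E[S^jc_\phi]=0,\qquad j\ge0,$$
where the first term is absent when $j=0$. That term vanishes by Theorem 1(ii), because $e_\phi$ is a function of $S$. Thus $E[c_\phi\mid S]=0$. Since $S$ and $\Pi$ determine each other, the stratified null holds.

For binary $A$, take $\phi_0$ to be the indicator of one level. For discrete $W$, consider two atoms $w,w'$ with different propensity functions. The set $\{\phi:e_\phi(w)=e_\phi(w')\}$ is a proper closed subspace of $L_\infty(F)$. By Baire's theorem, some $\phi_0$ avoids all of these countably many subspaces. $\square$

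Before proving Theorem 2, we give two lemmas. The first constructs continuous maps that look like independent noise at separated points.

**Lemma 2 (Random loops).** *Let $f$ be a probability density whose support is an interval in $[0,1]$ containing $u_0$. Divide a compact interval $J$ into $N\ge3$ equal cells. There is a random continuous map $S:J\to\operatorname{supp}f$ with these properties:*

*(i) every realization equals $u_0$ at both ends of $J$ and carries the uniform law on $J$ to $f$;*

*(ii) $S(x_1),\dots,S(x_r)$ are independent with density $f$ whenever the $x_j$ lie in distinct, nonadjacent cells other than the first and last.*

**Proof.** We work first on the circle $\mathbb R/\mathbb Z$. Given points $z$ and $z'=z+b$ with $0\le b<1$, consider the path that starts at $z$ and moves forward a distance $1+b$. Let it have speed 2 on the arc from $z$ to $z'$, which it crosses twice, and speed 1 elsewhere. The path ends at $z'$ after time $b/2+(1-b)+b/2=1$, and its occupation measure is uniform.

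If $z$ and $z'$ are independent and uniform, then $z$ is independent of $b$. The position at any fixed time is $z$ plus a function of $b$, and is therefore uniform.

The quantile function $q$ of $f$ is continuous on $[0,1]$, because the support of $f$ is an interval. The map $z\mapsto q(2\operatorname{dist}(z,0))$ is thus continuous, is onto $\operatorname{supp}f$, and carries the uniform law to $f$.

Choose $z_0=z_N$ to be a preimage of $u_0$, and let $z_1,\dots,z_{N-1}$ be independent and uniform. On cell $j$, run the above path from $z_{j-1}$ to $z_j$ with time rescaled, and apply the map. Property (i) follows. Property (ii) holds because nonadjacent interior cells use disjoint pairs of the $z_j$. $\square$

**Lemma 3 (Local failure).** *Let $P\in\mathcal M_0\setminus\mathcal D$ have a uniform exposure on $[0,1]$ and satisfy the analyticity condition of Theorem 2(c). For every nondegenerate interval $I\subseteq[0,1]$, there is a bounded $k$, positive on $I$ and zero elsewhere, with $\Theta(k)\ne\gamma$.*

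**Proof.** For bounded $h$, put $\Lambda(h)=(e_h,m_h)\in L_\infty(Q)^2$. Let $\mathcal V$ be the closure of $\{\Lambda(h):h=0\text{ off }I\}$.

Suppose that a continuous linear functional $\lambda$ vanishes on $\mathcal V$. The analytic function $u\mapsto\lambda\big(g(u,\cdot),(\mu g)(u,\cdot)\big)$ then vanishes on $I$, and hence on $[0,1]$. By the Hahn–Banach theorem, $\mathcal V$ contains $\Lambda(h)$ for every bounded $h$.

The set $\mathcal U=\{(e,m)\in\mathcal V:\operatorname{ess\,inf}e>0\}$ is convex and open in $\mathcal V$. On this set, $G(e,m)=\int(m/e)\,dQ$ is continuous, and it is analytic along line segments.

Suppose that the lemma fails, and let $h$ be bounded and zero off $I$. Then $G(\Lambda(1_I+th))=\gamma$ for small $|t|$. By analyticity, the same holds at $t=1$ whenever $\Lambda(1_I+h)\in\mathcal U$. Such points are dense in $\mathcal U$, so $G\equiv\gamma$. Thus $\Theta(k)=\gamma=\Theta(1)=EY$ for every weight $k$, which contradicts $P\notin\mathcal D$. $\square$

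**Proof of Theorem 2.** Let $P_{\mathrm{id}}$ be the recoding by the identity map. Since $P$ and $P_{\mathrm{id}}$ are garblings of each other and have the same recodings, we may assume that the exposure is uniform under $P$. We denote it by $U$. Fix $0<\varepsilon<1/2$.

*Choice of densities.* We choose a point $u_0$ and bounded probability densities $\kappa_1,\kappa_2,\dots$. Each $\kappa_i$ will have an interval containing $u_0$ as its support and will satisfy $\Theta(\kappa_i)\ne\gamma$.

For (a) and (b), Theorem 1(ii) fails, so the series (4) is nonconstant for some $|\phi|\le1$. Take every $\kappa_i$ proportional to one function $1+t\phi$ with $|t|<1$ and $\Theta(1+t\phi)\ne\gamma$. Take $u_0$ to be a Lebesgue point of the integrable map $u\mapsto\mu(u,\cdot)\in L_1(Q)$ at which $\theta(u_0)=\gamma$. Almost every point qualifies.

For (c), take $u_0=1$, which has the same two properties by continuity. Use Lemma 3 to choose $\kappa_i$ with support $[1-\varepsilon2^{-i},1]$.

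For $0<s<1$, put $\rho(s)=2\sqrt{s(1-s)}$. Let $\kappa_{i,s}$ be the density of $u_0+\rho(s)(U'-u_0)$ when $U'\sim\kappa_i$. Then $\kappa_{i,1/2}=\kappa_i$ and $\kappa_{i,s}\le\|\kappa_i\|_\infty/\rho(s)$. It follows that
$$\bar\kappa_i:=\int_0^1\kappa_{i,s}\,ds\le2\|\kappa_i\|_\infty .$$
The supports of the $\kappa_{i,s}$ are nested intervals containing $u_0$. Any average of these densities over an interval of values of $s$ therefore satisfies the hypothesis of Lemma 2.

*Admissible recodings.* Choose $v_i>0$ with $\sum_i2v_i\|\kappa_i\|_\infty\le\varepsilon$. Then $v=\sum_iv_i\le\varepsilon/2$. Divide $[0,1)$ into $J_0=[0,1-v]$ followed by consecutive intervals $J_i$ of length $v_i$. The function $\kappa_0=1-\sum_{i\ge1}v_i\bar\kappa_i$ takes values in $[1/2,1]$ and has integral $1-v$.

Fix a continuous map on $J_0$ that ends at $u_0$ and carries Lebesgue measure to $\kappa_0(u)\,du$. For (a) and (b), Lemma 2 supplies one. For (c), use the inverse of $u\mapsto\int_0^u\kappa_0$, which is within $v$ of the identity.

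Call $T$ *admissible* if it agrees with this fixed map on $J_0$ and, on each $J_i$ with $i\ge1$, it is continuous, equals $u_0$ at both ends, and carries the uniform law to $\bar\kappa_i$. Set $T(1)=u_0$. Admissible maps exist by Lemma 2. They preserve Lebesgue measure and are continuous on $[0,1)$.

In case (c), an admissible map sends $J_i$ into $[1-\varepsilon2^{-i},1]$. It is therefore continuous at 1 and within $\varepsilon$ of the identity.

*Alternatives.* For admissible $T$ and $i\ge1$, define $P_{T,i}$ as follows. Draw $X$ uniformly. If $X\notin J_i$, set $U=T(X)$. If $X$ is at relative position $s$ in $J_i$, draw $U\sim\kappa_{i,s}$. Then draw $(Y,W)$ given $U$ as under $P$, and report $(Y,X,W)$.

The variable $U$ is uniform, so $P_{T,i}$ is a garbling of $P$. Its dose-response curve equals $\gamma$ off $J_i$ and equals $\Theta(\kappa_{i,s})$ at relative position $s$ in $J_i$.

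The map $s\mapsto\kappa_{i,s}$ is continuous in $L_1$ and locally bounded in the supremum norm. Hence $e_{\kappa_{i,s}}$ is continuous in $L_\infty(Q)$ and $m_{\kappa_{i,s}}$ is continuous in $L_1(Q)$. Since $e_{\kappa_{i,s}}\ge K_1$, the function $s\mapsto\Theta(\kappa_{i,s})$ is continuous. As $s$ tends to 0 or 1,
$$|\Theta(\kappa_{i,s})-\gamma|\le\frac{K_2\|\kappa_i\|_\infty}{K_1\rho(s)}\int_{|u-u_0|\le\rho(s)}\|\mu(u,\cdot)-\mu(u_0,\cdot)\|_{L_1(Q)}\,du\longrightarrow0,$$
where the integral is over $u\in[0,1]$. The curve is thus continuous on $[0,1]$. It differs from $\gamma$ at the midpoint of $J_i$, so $P_{T,i}\in\mathcal G(P)$.

*Approximation by nulls.* We claim that, for every test $\psi_n$ and every $\eta>0$, there is an admissible $T'$ equal to $T$ off $J_i$ such that
$$E_{P_{T'}}\psi_n\ge E_{P_{T,i}}\psi_n-\eta.\tag{6}$$

Divide $J_i$ into $M$ equal pieces, and put $f_j=M\int_{(j-1)/M}^{j/M}\kappa_{i,s}\,ds$. On piece $j$, let $T'$ be the random loop of Lemma 2 with density $f_j$ and $N$ cells, independently across pieces. Every realization of $T'$ is admissible.

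Draw $X_1,\dots,X_n$ uniformly and independently of $T'$. Except on an event of probability at most $(2n+3n^2)/N$, no point lies in the first or last cell of a piece, and no two points lie in the same or adjacent cells. Off this event, given the $X$'s, the values of $T'$ at the points in $J_i$ are independent with the corresponding densities $f_j$.

The total variation distance between the mixture of the $P_{T'}^{\otimes n}$ and $P_{T,i}^{\otimes n}$ is therefore at most
$$\frac{2n+3n^2}{N}+n\int_0^1\|\kappa_{i,s}-f_{\lceil Ms\rceil}\|_1\,ds .$$
The integral tends to zero as $M\to\infty$, by continuity and bounded convergence. Choose $M$ and $N$ to make the bound smaller than $\eta$. Some realization of $T'$ then satisfies (6).

*Part (a).* Use the construction with only the blocks $J_0$ and $J_1$. Admissible maps are then continuous on $[0,1]$. Take $P^*=P_{T,1}$, which does not depend on $n$, and let $\eta\to0$ in (6).

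*Parts (b) and (c).* Let $\pi$ be the infimum in (b). Start with an admissible $T_0$, and set $i_1=1$ and $n_0=0$. At stage $r\ge1$, make three choices.

1. Choose $n_r>n_{r-1}$ such that $\psi_{n_r}$ has power at least $\pi-1/r$ against $P_{T_{r-1},i_r}$.
2. Use (6) to modify $T_{r-1}$ on $J_{i_r}$, obtaining $T_r$ with $E_{P_{T_r}}\psi_{n_r}\ge\pi-2/r$.
3. Choose $i_{r+1}>i_r$ such that $n_r\sum_{i\ge i_{r+1}}v_i\le1/r$.

Each block is modified at most once, so the $T_r$ converge to an admissible $T$. The maps $T$ and $T_r$ differ on a set of measure at most $1/(rn_r)$. Hence $E_{P_T}\psi_{n_r}\ge\pi-3/r$ for every $r$. $\square$

We now turn to the upper bounds. Call a sequence *negligible* if, for large $n$, it is at most $CL^{c}\varepsilon_n^{b}$, with positive constants $C,c,b$ that do not depend on $P\in\mathcal P$. By (B3), a negligible sequence times any fixed power of $L$ tends to zero.

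Put $\mu_k=m_k/e_k$, and define $\xi_k$ as in Step 3 with the true functions $e_k$ and $\mu_k$. Then $E\xi_k=\Theta(k)$. For $L^{-2}\le k\le1$, both $|\xi_k|$ and $|\hat\xi_k|$ are at most $3L^2$.

**Lemma 4.** *Assume (B2)–(B3). Uniformly over $P\in\mathcal P$ and deterministic $k$ with $L^{-2}\le k\le1$, the quantities $n^{1/2}E|\mathbb P_n(\hat\xi_k-\xi_k)|$ and $E\,\mathbb P_n(\hat\xi_k-\xi_k)^2$ are negligible.*

**Proof.** Put $\Delta=|\hat m_k-m_k|+|\hat e_k-e_k|$. Clipping does not increase errors, so $E\int\Delta^2dQ\le4\delta_n^2$. Direct calculation gives $|\hat\mu_k-\mu_k|\le L^2\Delta$ and $|\hat\xi_k-\xi_k|\le3L^4\Delta$. This proves the second claim.

Given the training fold,
$$|P(\hat\xi_k-\xi_k)|=\Big|\int(\hat\mu_k-\mu_k)(1-e_k/\hat e_k)\,dQ\Big|\le L^4\int\Delta^2dQ .$$
Adding the conditional bias and the conditional standard deviation in each fold bounds the first quantity by $CL^4(n^{1/2}\delta_n^2+\delta_n)$. $\square$

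**Proof of Theorem 3.** By Lemma 4 and the bound on $\xi_k$,
$$E\max_{j\le L}\big|\mathbb P_n\hat\xi_{h_j}-\mathbb P_nY-\{\Theta(h_j)-EY\}\big|\quad\text{is negligible}.\tag{7}$$

*Consistency.* Let $P\notin\mathcal D$. By (4), there are $|\phi|\le1$ and $|t|\le1/3$ for which $h=\tfrac34(1+t\phi)$ satisfies $\Theta(h)\ne EY$. This function takes values in $[1/2,1]$, so it is an $L_1(F)$ limit of functions $h_j$. By dominated convergence, $\Theta(h_j)\ne EY$ for some fixed $j$. Then (7) gives $P(R_n>L^{-1})\to1$.

*Level.* Let $P\in\mathcal P\cap\mathcal D$. All remaining statements in this proof are uniform over such $P$. By (7), Theorem 1(iii) and Markov's inequality, $P(R_n>L^{-1})\to0$.

Put $p_j=Ek_j(A)$, $\xi=(\xi_{k_j})_{j\le L}$, $V=C(p)\xi$ and $\Sigma=EVV^\top$. The vector $E\xi$ is constant, so $EV=0$. Since $e_{k_j}\ge K_1p_j$,
$$|V|_\infty\le\sum_jp_j|\xi_{k_j}|\le2/K_1+1.\tag{8}$$
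Both $C(p)$ and $C(\hat p)$ annihilate $E\xi$. Therefore
$$n^{1/2}\mathbb P_n\hat V-\mathbb G_nV=C(\hat p)\,n^{1/2}\mathbb P_n(\hat\xi-\xi)+\{C(\hat p)-C(p)\}\mathbb G_n\xi.\tag{9}$$
In the maximum row-sum norm, $\|C(\hat p)\|\le1$ and $\|C(\hat p)-C(p)\|\le2|\hat p-p|_1$. Also $E|\hat p-p|_1^2\le L^2/n$. Lemma 4 and the Cauchy–Schwarz inequality show that the expected maximum norm of (9) is negligible. The same bounds show that $E\,\mathbb P_n|\hat V-V|_\infty$ is negligible. Since $\hat V$ and $V$ are bounded by $3L^2$, so is $E\|\Sigma_n-\Sigma\|_{\mathrm{op}}$.

We next use Yurinskii's coupling (Pollard, 2002, Chapter 10, Theorem 10). It states that, for independent mean-zero vectors $X_i\in\mathbb R^L$ and $\delta>0$, there is a Gaussian vector $G$ with the mean and covariance of $\sum_iX_i$ such that
$$\Pr\Big(\Big|\sum_iX_i-G\Big|_2>3\delta\Big)\le C_0\,\beta\,(1+|\log\beta|/L),\qquad \beta=L\delta^{-3}\sum_iE|X_i|_2^3,$$
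where $C_0$ is universal. Take $X_i=n^{-1/2}V(O_i)$ and $\delta=1/(12L)$. By (8), $\beta=O(L^{11/2}n^{-1/2})\to0$. Together with (9), this gives $G\sim N(0,\Sigma)$ such that, with probability tending to one,
$$S_n\le|G|_\infty+1/(2L).\tag{10}$$

It remains to compare quantiles. Let $q_P(\cdot)$ be the quantile function of $|G|_\infty$, and let $\zeta\sim N(0,I_L)$ be independent of the data. We have $\Pr(|\zeta|_2>L)\le1/L$. With probability tending to one,
$$\|\Sigma_n^{1/2}-\Sigma^{1/2}\|_{\mathrm{op}}\le\|\Sigma_n-\Sigma\|_{\mathrm{op}}^{1/2}\le1/(4L^2).$$
On this event, comparing $\Sigma_n^{1/2}\zeta$ with $\Sigma^{1/2}\zeta$ gives
$$q_P(1-\alpha-L^{-1})-\frac1{4L}\ \le\ q_n\ \le\ q_P(1-\alpha+L^{-1})+\frac1{4L}.\tag{11}$$
By (10) and (11),
$$P(S_n>q_n+L^{-1})\le\Pr\{|G|_\infty>q_P(1-\alpha-L^{-1})\}+o(1)\le\alpha+o(1).$$
The argument allows $\Sigma$ to be singular. $\square$

**Proof of Corollary 1.** Choose $L$ to satisfy (B3). Theorem 3 gives (i)⇒(ii), and (ii)⇒(iii) is immediate.

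Suppose that $P\in\mathcal N\setminus\mathcal D$. Since $\mathcal P$ is closed under garbling, $\mathcal G(P)\subseteq\mathcal P\cap\mathcal M_A$. For any test that is consistent on this set, Theorem 2(b) gives $P_T\in\mathcal N$ with $\limsup_nE_{P_T}\psi_n=1$. Hence (iii) fails. Finally, $\mathcal P\cap\mathcal D$ is itself closed under recoding, by (3). $\square$

**Proof of Theorem 4.** We keep the notation of the proof of Theorem 3. We first compare $V_l$ with $D_{t_l}$, where $D_\infty=0$. Define
$$b_j(y,a,w)=p_j\xi_{k_j}(y,a,w)-1_{I_j}(a)\frac{y-\mu(a,w)}{g(a,w)}-\int_{I_j}\mu(u,w)\,dF(u),$$
and put $H_L=\sum_j|b_j|$. By (8), $H_L$ is bounded uniformly in $L$.

Abbreviate $e_{k_j}$, $m_{k_j}$ and $\mu_{k_j}$ to $e_j$, $m_j$ and $\mu_j$. The sums $\sum_j|k_j-1_{I_j}|$ and $\sum_j|p_j-F(I_j)|$ are each at most $2/L$. Hence
$$H_L\le\frac CL+\left|\frac{p_{j(a)}\{y-\mu_{j(a)}(w)\}}{e_{j(a)}(w)}-\frac{y-\mu(a,w)}{g(a,w)}\right|+\int|\mu_{j(u)}(w)-\mu(u,w)|\,dF(u).$$
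The bins with $F(I_j)<L^{-3/2}$ have total mass at most $L^{-1/2}$. On the other bins, $L^{-2}/F(I_j)\le L^{-1/2}$. Lemma 1 therefore gives
$$\frac{\big(p_{j(a)},\ e_{j(a)}(w),\ m_{j(a)}(w)\big)}{F(I_{j(a)})}\longrightarrow\big(1,\ g(a,w),\ \mu(a,w)g(a,w)\big)$$
in $F\times Q$-probability. By (B1) and bounded convergence, $\|H_L\|_{L_2(P_0)}\to0$.

We have the identity
$$V_l-D_{t_l}=\sum_{j\le l}b_j-F(t_l)\sum_jb_j-\Big\{\sum_{j\le l}p_j-F(t_l)\Big\}\sum_jp_j\xi_{k_j},$$
and the expression in braces is at most $1/L$ in absolute value.

A class of functions that is totally ordered pointwise is a VC-subgraph class of index at most two. If it has envelope $H$, the expected supremum of its empirical process is at most a universal constant times $\|H\|_{L_2(P_0)}$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Apply this to the partial sums of the positive parts of the $b_j$, and then to those of the negative parts. With (8), we obtain, for every sample size $N$,
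$$E\max_l|\mathbb G_N(V_l-D_{t_l})|\le C\big(\|H_L\|_{L_2(P_0)}+L^{-1}\big)=:\eta_L\longrightarrow0.\tag{12}$$
Now let $N\to\infty$ with $L$ fixed. The central limit theorem gives a coupling of $G$ and $(Z_0(t_l))_l$ with $E\max_l|G_l-Z_0(t_l)|\le\eta_L$.

The same decomposition into monotone classes shows that $\{D_t\}$ is a Donsker class, and so is totally bounded in $L_2(P_0)$. The map $t\mapsto D_t$ is right-continuous in $L_2(P_0)$, so the functions indexed by rationals are dense in this class. It follows that the $D_{t_l}$ form a net whose radius tends to zero as $L\to\infty$.

Asymptotic equicontinuity, (9) and (12) now give
$$S_n=\sup_t|\mathbb G_nD_t|+o_{P_0}(1).$$
The Gaussian coupling likewise shows that $|G|_\infty$ converges in distribution to $\sup_t|Z_0(t)|$. By (B4) and (11), $q_n\to q_0$ in probability.

The limit law has no atom at $q_0$, and $P_0(R_n>L^{-1})\to0$. Since $P_0D_t=0$, we conclude that $P_0(\psi_n^\circ\ne\psi_n^*)\to0$.

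The sampling laws under $P^{(n)}$ are contiguous to those under $P_0$, so the two tests also agree under $P^{(n)}$ with probability tending to one. For a bounded Donsker class with mean zero under $P_0$, the process $n^{1/2}\mathbb P_nD_t$ converges weakly under $P^{(n)}$ to $Z_0(t)+P_0(\dot\ell D_t)$ (van der Vaart and Wellner, 1996, Theorem 3.10.12). By contiguity, the law of this limit is absolutely continuous with respect to that of $Z_0$. Its supremum norm therefore has no atom at $q_0$, and the power formula follows. $\square$

**Proof of Corollary 2.** The level follows from $\psi_n^W\psi_n^\circ\le\psi_n^\circ$ and Theorem 3. In case (i), $\psi_n^\circ=1$ with probability tending to one. In case (ii), both tests equal $\psi_n^*$ with probability tending to one. Case (iii) follows from the definition of contiguity. $\square$
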